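\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\oR}{{\mathbb R}}
\newcommand{\oC}{{\mathbb C}}
\newcommand{\oZ}{{\mathbb Z}}
\newcommand{\oT}{{\mathbb T}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\ii}{{\mathrm i}}
\newcommand{\ty}{\operatorname{ty}}

\newtheorem{defn}{Definition}
\newtheorem{res}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{ex}{Example}

\begin{document}
\begin{center}
{\Large\sc A Spectral Mean for Closed Curves\\[.05in] under Arbitrary Mis-alignment}\\[.3in]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{quote}
{\footnotesize
\noindent{\bf Abstract}\\
Van Lieshout found the distribution of the integrated squared error of the
spectral mean of noisy closed curves, assuming perfect alignment. We remove
this assumption for templates that are smooth relative to the noise. First, we
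show that a single noisy curve almost surely determines its own parametrisation
up to the choice of root. The noise may be rough, infinitely differentiable,
analytic or band-limited, and neither its spectrum nor the template need be
known. Next, we construct a spectral mean that is unaffected by arbitrary, even
noise dependent, reparametrisations of $T$ curves. Its integrated squared error
is the same truncation term as for aligned data plus a term of order $1/T$ with
a weighted $\chi^2$ limit. If the first harmonic carries no noise, the finite
sample law for aligned data is recovered exactly. Finally, for the generalised
$p$-order model we give an explicit estimator based on $n$ points per curve.
For $p\geq 2$ it has the same limit law as soon as $n\geq T^{1+\epsilon}$.\\[.1in]
\noindent{\em Keywords \& Phrases:}
alignment, analytic continuation, cyclic Gaussian process, divided difference,
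integrated squared error, quadratic variation.
}
\end{quote}

\section{Introduction}

When the outline of a lake or an organ is traced repeatedly, every tracing has
its own starting point and its own speed. Van Lieshout \cite{Lies13} (see also
\cite{Lies16}) describes such data as a template plus cyclic Gaussian noise,
composed with an unknown shift and diffeomorphism. She averages the Fourier
coefficients up to order $J$ and proves that the integrated squared error is
the energy of the omitted coefficients plus a weighted sum of $\chi^2$
variables divided by the number of curves. The theorems of \cite{Lies13} assume
that all shifts and diffeomorphisms are the identity. For other data, a least
squares registration is proposed there without an error analysis.

Averaging after least squares registration is in general inconsistent at a
fixed noise level \cite{Devi17}; see also \cite{BigoChar11}, and \cite{Chab26}
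for a recent account of this bias for elastic means. Rates of convergence are
known when the curves are merely shifted, both for white noise
\cite{Band20,BigoGend13,Dou22} and for Gaussian process noise with known
covariance \cite{AlGh25}. For general reparametrisations of real-valued
functions, Chakraborty and Panaretos \cite{ChakPana21} obtain consistency when
the amplitude variation has rank one and give counterexamples to
identifiability at higher rank. The work closest to ours estimates a
deformation of a stationary process from the roughness of one realisation
\cite{AndeChat09,ClerMall03,Perr99}. There the process has finite smoothness,
and the deformation is smooth and fixed in advance. At the other end of the
scale, the essential uniqueness of parametrisations by trigonometric
polynomials is known from computer algebra \cite{HongSchi98}.

Here we show that in the plane no condition on the reparametrisations is
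needed. They may be any orientation preserving homeomorphisms and may depend on
the noise, as happens when each outline is traversed at constant speed. The
noise determines the parametrisation up to a shift (Theorem~\ref{t:rigid}).
Consequently, the error decomposition of \cite{Lies13}, its almost sure limit
and its rate extend to mis-aligned curves (Theorem~\ref{t:main}), also when
these are point sampled (Theorem~\ref{t:discrete}). In return we require the
template to be smooth relative to the noise. For alignment curve by curve, the
exponent in this requirement is sharp (Proposition~\ref{p:sharp}).

Section~\ref{S:prelim} fixes notation. Section~\ref{S:inference} presents the
model, the estimators and their errors. The alignment theorem is proved in
Section~\ref{S:align}, and Section~\ref{S:disc} lists what remains open.

\section{Noisy curves}
\label{S:prelim}

\subsection{Planar curves}

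Put $\oT=\oR/2\pi\oZ$ and identify $\oR^2$ with $\oC$ when convenient. A
{\em loop\/} is a continuous map $x=(x_1,x_2):\oT\to\oR^2$. A {\em warp\/} is
an orientation preserving homeomorphism of $\oT$, and a {\em shift\/} is a warp
$\theta\mapsto\theta+\alpha$. We write $C^h$ for the H\"older spaces and call a
loop {\em proper\/} if it is $C^1$ and $x_1'\neq0$ almost everywhere.

\begin{res}
\label{l:local}
Let $\varphi$ be a warp and let $x$ and $y=x\circ\varphi$ be proper. The set
\[
O=\{\theta: y_1'(\theta)\neq0,\ x_1'(\varphi(\theta))\neq0\}
\]
is open and dense. On $O$, $\varphi$ is a local diffeomorphism, of class $C^h$
if $x$ and $y$ are. If $\varphi'$ is constant on $O$, then $\varphi$ is a shift.
\end{res}

\begin{proof}
The set $O$ is an intersection of two dense open sets, and
$\varphi=x_1^{-1}\circ y_1$ locally on $O$. If $\varphi'=c>0$ on $O$, then
$y_1'=c\,x_1'\circ\varphi$ everywhere by continuity. Hence $O=\{y_1'\neq0\}$
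and $\varphi(O)=\{x_1'\neq0\}$ both have full measure. For every arc $I$ it
follows that $|\varphi(I)|=|\varphi(I\cap O)|=c|I|$. Thus $c=1$ and $\varphi$
is a shift.
\end{proof}

\subsection{Stationary cyclic Gaussian processes}

As in \cite{Lies13}, the noise $N=(N_1,N_2)$ has components
\[
N_i(\theta)=\sum_{j=0}^\infty\left[A_{j,i}\cos(j\theta)+B_{j,i}\sin(j\theta)\right],
\]
where all coefficients are independent, normal and centred, and those of order
$j$ have variance $\sigma_j^2$. The {\em index\/} of the noise is
\[
H=\sup\Big\{h:\sum_j j^{2h}\sigma_j^2<\infty\Big\}.
\]
By Kolmogorov's criterion, applied to the derivatives, almost surely $N\in C^h$
for all $h<H$. The standing assumption of \cite{Lies13} reads $H>1$.

In complex notation, write $\Gamma=\sum_{j\in\oZ}\gamma_je^{\ii j\theta}$ for
the template and $X=\Gamma+N=\sum_{j\in\oZ}Z_je^{\ii j\theta}$ for a noisy
curve. The variables $Z_j-\gamma_j$ are independent and circularly symmetric
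normal, with $\EE|Z_j-\gamma_j|^2$ equal to $\sigma_{|j|}^2$ for $j\neq0$ and
to $2\sigma_0^2$ for $j=0$.

\section{Parameter estimation}
\label{S:inference}

\subsection{Data model}

\begin{defn}
\label{d:data}
The pair $(\Gamma,(\sigma_j))$ is\/ {\em admissible} if $H>1$, $\sigma_{j_0}>0$
for some $j_0\geq1$, and one of the following holds:
\begin{itemize}
\item[(a)] $H<\infty$ and, for some $\delta>0$, $\Gamma\in C^{H+\delta}$ and
$\sigma_j^2=O(j^{-2H-\delta})$;
\item[(b)] $H=\infty$ and $|\gamma_j|\leq C\sigma_{|j|}$ for some $C$ and all
large $|j|$.
\end{itemize}
Given such a pair, let $X_t=\Gamma+N_t$ for independent copies $N_t$ of $N$.
The data are the loops $X_t\circ\varphi_t$, $t=1,\dots,T$, where the
$\varphi_t$ are unknown warps that may depend on $N_1,\dots,N_T$ in any way.
\end{defn}

Some $\sigma_{j_0}$ with $j_0\geq 1$ must be positive, since otherwise $\Gamma$
cannot be told from $\Gamma\circ\varphi$. The bound on $\sigma_j^2$ in (a) only
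excludes spectra dominated by sparse frequencies. It is automatic if $\sigma_j$
is eventually non-increasing, because then
$j^{2h+1}\sigma_j^2\leq C\sum_{l\leq j}l^{2h}\sigma_l^2$ is bounded for all
$h<H$.

\begin{ex}
{\rm
The generalised $p$-order model \cite{Hobo03,Lies13} has
$\sigma_j^{-2}=\alpha+\beta j^{2p}$ for $j\geq2$, so $H=p-1/2$. For $p>3/2$ it
is admissible with any $\Gamma\in C^s$, $s>p-1/2$. Case (b) covers, for
example, $\sigma_j=\exp(-j^r)$ for every $r>0$, as well as band-limited
templates with band-limited noise.
}
\end{ex}

The following result is proved in Section~\ref{S:align}.

\begin{thm}
\label{t:rigid}
There is a set $\mathcal A$ of loops, depending neither on $\Gamma$ nor on
$(\sigma_j)$, such that
\begin{itemize}
\item[(i)] for every admissible pair, $\Gamma+N\in\mathcal A$ almost surely;
\item[(ii)] if $\varphi$ is a warp and $x$, $x\circ\varphi\in\mathcal A$, then
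$\varphi$ is a shift.
\end{itemize}
\end{thm}

To align an observed loop, we therefore replace it by any reparametrisation
that lies in $\mathcal A$. Almost surely one exists, and each is a shift of
$X_t$.

\subsection{Fourier parameter estimation}

It remains to deal with the roots. We do not estimate them, but use shift
invariant moments, as is common in multi-reference alignment
\cite{Band20,Dou22}. Assume, like \cite{BigoGend13}, that $\gamma_1\neq0$, and
root $\Gamma$ in such a way that $\gamma_1>0$. Put $z^{[j]}=z^j$ for $j\geq0$
and $z^{[j]}=\bar z^{|j|}$ for $j<0$. Let $Z_j^t$ be the Fourier coefficients
of the $t$-th aligned loop, let $m_r=T^{-1}\sum_t|Z_1^t|^r$, and define
\begin{equation}
\label{e:est}
\hat\gamma_1=(2m_2^2-m_4)_+^{1/4},\qquad
\hat\gamma_j=\frac1T\sum_{t=1}^TZ_j^t\Big(\overline{Z_1^t}/\hat\gamma_1\Big)^{[j]},
\quad j\neq1,
\end{equation}
with $\hat\gamma_j=0$ if $\hat\gamma_1=0$. The first formula is the classical
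moment estimator for the Rice distribution. For a cut-off $J\geq1$, the
spectral mean is $\hat\Gamma=\sum_{|j|\leq J}\hat\gamma_je^{\ii j\theta}$.

To describe its limit law, set $Y=Z_1/\gamma_1$, $\kappa=\sigma_1/\gamma_1$,
$\Lambda=(1+\kappa^2)|Y|^2-|Y|^4/4$ and
\[
\xi_1=\gamma_1\Lambda,\qquad \xi_j=Z_j\bar Y^{[j]}-|j|\gamma_j\Lambda,\quad j\neq1 .
\]
Let $\lambda_1,\dots,\lambda_{4J+1}$ be the eigenvalues of the covariance
matrix of $(\xi_j)_{|j|\leq J}$, regarded as a real random vector.

\begin{thm}
\label{t:main}
In the model of Definition~\ref{d:data} with $\gamma_1>0$,
\begin{equation}
\label{e:ise}
\frac1\pi\int_{-\pi}^\pi|\hat\Gamma(\theta)-\Gamma(\theta)|^2d\theta
=2\sum_{|j|>J}|\gamma_j|^2+R_J,
\end{equation}
where $R_J\geq0$ almost surely does not depend on the warps. Moreover:
\begin{itemize}
\item[(i)] $R_J\to0$ almost surely as $T\to\infty$. This remains true if
$J\to\infty$ with $J\log J=o(\log T)$, and then (\ref{e:ise}) tends to zero.
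\item[(ii)] For fixed $J$, $TR_J$ converges in distribution to
$2\sum_l\lambda_lU_l$, where the $U_l$ are independent $\chi^2_1$ variables.
\item[(iii)] If $\sigma_1=0$, then for every $T$ the variable $TR_J$ is
distributed as $2\sigma_0^2V_0+\sum_{j=1}^J\sigma_j^2V_j$, where the $V_j$ are
independent, $V_0$ is $\chi^2_2$ and the others are $\chi_4^2$.
\end{itemize}
\end{thm}

The first term of (\ref{e:ise}) is the truncation error of
\cite[Theorem~1]{Lies13}, and the law in (iii) is the one found there for $T$
perfectly aligned curves.

\begin{proof}
A shift of the $t$-th loop multiplies $Z_j^t$ by $e^{\ii j\alpha}$ and leaves
(\ref{e:est}) unchanged. By Theorem~\ref{t:rigid}, the estimators therefore
coincide almost surely with those computed from the independent loops $X_t$. In
particular, they are random variables on the completed probability space.
Parseval's identity gives (\ref{e:ise}) with
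$R_J=2\sum_{|j|\leq J}|\hat\gamma_j-\gamma_j|^2$.

We have $\EE|Y|^2=1+\kappa^2$ and $\EE|Y|^4=1+4\kappa^2+2\kappa^4$, so
$2(\EE m_2)^2-\EE m_4=\gamma_1^4$. By circular symmetry $\EE\bar Y^{[j]}=1$, and
by independence $\EE Z_j\bar Y^{[j]}=\gamma_j$ for $j\neq1$. Writing
$Y_t=Z_1^t/\gamma_1$,
\[
\hat\gamma_j=(\gamma_1/\hat\gamma_1)^{|j|}\,\frac1T\sum_tZ_j^t\bar Y_t^{[j]} .
\]
Thus $(\hat\gamma_j)_{|j|\leq J}$ is a function of finitely many sample means.
This function is smooth near their expectations, where its value is
$(\gamma_j)_{|j|\leq J}$. The strong law gives (i) for fixed $J$.
Differentiation shows that $\hat\gamma_j-\gamma_j$ is the sample mean of
$\xi_j-\EE\xi_j$ up to $o_P(T^{-1/2})$, and (ii) follows from the central limit
theorem.

If $J$ grows as stated, the fourth moments of all summands are at most
$e^{CJ\log J}=T^{o(1)}$. The probability that any of the sample means deviates
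from its expectation by more than $T^{-1/5}$ is then at most $T^{-6/5+o(1)}$.
By the Borel--Cantelli lemma, $R_J=O(J^3T^{-2/5})\to0$ almost surely.

Finally, if $\sigma_1=0$, then $Y_t=1$ and $\hat\gamma_1=\gamma_1$. Every
$\hat\gamma_j$ is then the average of the $j$-th coefficients of the $X_t$,
which proves (iii).
\end{proof}

\subsection{Discretisation}

Now suppose that each $X_t$ is observed only at $n$ unknown, non-random times
whose consecutive gaps lie in $[2\pi/(Kn),2\pi K/n]$. This is the sampling
scheme of \cite[Definition~1]{Lies13} with arbitrary shifts and
$1/K\leq\varphi_t'\leq K$. Assume that
\begin{equation}
\label{e:power}
\sigma_j^2=\beta^{-1}j^{-2p}\,(1+O(1/j)),\qquad \Gamma\in C^p,
\end{equation}
as in the $p$-order model. Only $p>3/2$ is taken to be known. Recall that
$H=p-1/2$, and put $\nu=\min\{1/2,H-1\}$.

Fix an integer $k>p$. For nodes $0=u_0<\dots<u_k=1$, define
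\[
c_i(u)=\prod_{l\neq i}\frac1{u_i-u_l},\quad
F_u(\omega)=\Big|\sum_{i=0}^kc_i(u)e^{\ii\omega u_i}\Big|^2,\quad
q(u)=\int_0^\infty\frac{F_u(\omega)}{\omega^{2p}}\,d\omega .
\]
The $c_i(u)$ are the weights of a divided difference and annihilate polynomials
of degree less than $k$. For known nodes, such differences are a standard
measure of roughness \cite{IstaLang97,Loh15}. We shall read the nodes off the
geometry.

Consider one curve $X$. After discarding fewer than $k$ points we may suppose
that $n=kB$, with sampling times $\tau_0<\dots<\tau_n=\tau_0+2\pi$. Block
$b=1,\dots,B$ consists of the points $z_i=X(\tau_{(b-1)k+i})$, $i=0,\dots,k$.
Their relative positions along the chord and their heights above it are
\[
\hat u_i=\operatorname{Re}\frac{z_i-z_0}{z_k-z_0},\qquad
w_i=|z_k-z_0|\operatorname{Im}\frac{z_i-z_0}{z_k-z_0}.
\]
If the $\hat u_i$ are defined and strictly increasing, put
\[
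D_b=q(\hat u)^{-1/2}\sum_ic_i(\hat u)w_i,\qquad
\hat d_b=\min\{|D_b|^{1/H},\,n^{-1}\log n\};
\]
otherwise put $\hat d_b=0$. Up to a common factor, $\hat d_b$ estimates the
duration of the block. Let
$\hat\theta_b=2\pi\sum_{l\leq b}\hat d_l/\sum_{l\leq B}\hat d_l$ (or $2\pi b/B$
if the denominator vanishes), and let $\hat X$ be the step function with value
$X(\tau_{bk})$ on $[\hat\theta_b,\hat\theta_{b+1})$, $0\leq b<B$.

\begin{res}
\label{l:clock}
Assume (\ref{e:power}). For each $\epsilon>0$ there is a $k_0=k_0(p,\epsilon)$
such that, for fixed $k\geq k_0$ and $s\geq0$, uniformly in the sampling times,
\[
\EE\left[(1+\|X\|_\infty)^s\,\|\hat X-X(\cdot+\tau_0)\|_{L^1}\right]=O(n^{-\nu+\epsilon}).
\]
\end{res}

\begin{proof}
Choose $0<\zeta<\min\{\epsilon,\nu\}/2$ such that $h=H-\zeta>1$ is not an
integer. Put $m=\lfloor h\rfloor$, $\ell=\log n$ and
$\epsilon_n=\ell n^{-\nu+\zeta}$. Pick an integer $r>4H/\nu$, so that
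$\epsilon_n^{r/2}=O(n^{-h})$, and let $k>\max\{m^{r+1},\,p+1/(2\zeta)\}$. Write
the times in block $b$ as $\tau+du_i$. Here $d=d_b\asymp1/n$, and $u$ ranges
over a compact set of distinct nodes. Near this set $q$ is Lipschitz and
bounded away from zero, and $F_u(\omega)\leq C\min\{1,\omega^{2k}\}$.

{\em Step 1: splitting the frequencies.} Let $M$ be the part of the noise with
frequencies above $n^{1-\zeta}$ and put $L=X-M$, so that $L$ and $M$ are
independent. Define
\[
G_b=\sum_ic_i(u)M(\tau+du_i),\qquad V=\frac{L(\tau+d)-L(\tau)}d,\qquad v=|V| .
\]
Since $\omega^{-2p}F_u(\omega)$ has bounded variation, comparison with a Riemann
sum gives $\sum_j\sigma_j^2F_u(jd)=\beta^{-1}d^{2H}(q(u)+O(1/n))$. The terms
with $j\leq n^{1-\zeta}$ contribute $O(n^{-2H-2\zeta(k-H)})=O(n^{-2H-1})$.
Hence each component of $G_b$ has variance
\[
s_b^2=\beta^{-1}d^{2H}q(u)(1+O(1/n)).
\]
Let $e_b=\ii V/v$. The inner product $g_b=e_b\cdot G_b/s_b$ is standard normal
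and independent of $L$. We shall compare $\hat d_b$ with
$d_b^*=|s_bq(u)^{-1/2}g_b|^{1/H}$, which satisfies
\begin{equation}
\label{e:mean}
\EE[d_b^*\mid L]=\mu d_b(1+O(1/n)),\qquad \mu=\beta^{-1/(2H)}\EE|g_b|^{1/H}.
\end{equation}
Let $E$ be the event that $\|X\|_{C^h}\leq\ell$ and that, in all blocks,
\[
|G_b|\leq\ell n^{-H},\quad
\Big|\sum_ic_i(u)L(\tau+du_i)\Big|\leq\ell n^{-H-1/2},\quad
\frac{|M(\tau+d)-M(\tau)|}d\leq\epsilon_n .
\]
The template contributes $O(n^{-p})$ to the second quantity, and the third has
root mean square $O(n^{-(1-\zeta)(H-1)})$. So Gaussian tail bounds and
Fernique's theorem show that $\PP(E^c)$ decays faster than any power of $n$.

Call a block good if $v\geq\sqrt{\epsilon_n}$. For large $n$, $V$ has a
uniformly bounded density in the plane. Hence a block is bad with probability
$O(\epsilon_n)$, and $\EE v^{-1}=O(1)$.

{\em Step 2: linearisation.} Work on $E$ in a good block, and put
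$\lambda=\epsilon_n/v\leq\sqrt{\epsilon_n}$. The observed chord velocity is
$\tilde V=(z_k-z_0)/d=V+O(\epsilon_n)$. Therefore $|\tilde V|\asymp v$, and the
unit normal $\tilde e$ of the chord equals $e_b+O(\lambda)$. By Taylor's
theorem, for $0\leq\upsilon\leq1$, the function
$X(\tau+d\upsilon)-X(\tau)-d\tilde V\upsilon$ is a polynomial of degree at most
$m$ with coefficients $O(d\epsilon_n)$ plus a remainder $O(\ell d^h)$.
Projection on the chord and on its normal yields
\[
\hat u_i=u_i+\lambda Q(u_i)+O(\ell d^{h-1}/v),\qquad w_i=P(u_i)+\varrho_i .
\]
Here $P$ and $Q$ have degree at most $m$ and coefficients $O(d\epsilon_n)$ and
$O(1)$ respectively, and $\varrho_i=O(\ell d^h)$. In particular,
$\hat u_i-u_i=O(\lambda)$.

Define polynomials by $\Pi_0(z)=z$ and $\Pi_{l+1}(z)=z-\lambda Q(\Pi_l(z))$. By
induction, $\Pi_r$ has degree at most $m^r$ and
$u_i=\Pi_r(\hat u_i)+O(\lambda^{r+1}+\ell d^{h-1}/v)$. By the choice of $r$,
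\[
P(u_i)=(P\circ\Pi_r)(\hat u_i)+O(\lambda\ell d^h).
\]
Both $P\circ\Pi_r$ and $P$ have degree less than $k$. Consequently, up to an
error $O(\lambda\ell d^h)$ at each step,
\[
\sum_ic_i(\hat u)w_i\approx\sum_ic_i(\hat u)\varrho_i\approx\sum_ic_i(u)\varrho_i
=\tilde e\cdot\sum_ic_i(u)X(\tau+du_i).
\]
Using the definition of $E$ and $q(\hat u)=q(u)(1+O(\lambda))$, we obtain
\[
D_b=s_bq(u)^{-1/2}\left[g_b+O\big(\ell n^\zeta\epsilon_n(1+1/v)\big)\right].
\]
For real $g\neq0$ and $y$ one has
$\big||g+y|^{1/H}-|g|^{1/H}\big|\leq|y||g|^{1/H-1}$, and
$\EE|g_b|^{1/H-1}<\infty$. On $E$ and for large $n$, every $d_b^*$ is at most
$\ell/n$. So the truncation does not increase the error, and a bad block
contributes at most $\ell/n$. As $g_b$ and $v$ are independent,
\begin{equation}
\label{e:lin}
\EE\Big[{\bf 1}_E\sum_b|\hat d_b-d_b^*|\Big]=O(\ell^2n^{-\nu+2\zeta}).
\end{equation}

{\em Step 3: fluctuations.} By the Peano representation of divided differences,
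$\sum_ic_i(u)\phi(\tau+du_i)=n^{-k}\int\phi^{(k)}\Psi_b$ for smooth $\phi$. The
kernel $\Psi_b$ is a multiple of a B-spline. It is supported on block $b$,
belongs to $C^{k-2}$, and satisfies
$\|\Psi_b\|_\infty+n^{1-k}\|\Psi_b^{(k-1)}\|_\infty\leq Cn$. For real $y_b$, let
$\psi_j$ be the Fourier coefficients of $\Psi=\sum_by_b\Psi_b$. Since
$0<k-p<k-1$, either component of $\sum_by_bG_b$ has variance at most
\[
Cn^{-2p}\sum_{j\geq1}(j/n)^{2(k-p)}|\psi_j|^2
\leq Cn^{-2p}\left(\|\Psi\|_{L^2}^2+n^{2-2k}\|\Psi^{(k-1)}\|_{L^2}^2\right)
\leq Cn^{-2H}\sum_by_b^2 .
\]
Thus the correlation matrix $(\rho_{bl})$ of the first components of the $G_b$
has bounded operator norm, and $\sum_{b,l}\rho_{bl}^2=O(n)$. Given $L$, the
$g_b$ are jointly normal with correlations $(e_b\cdot e_l)\rho_{bl}$. Since
$|g|^{1/H}$ is even, its Hermite expansion gives
$|{\rm Cov}(d_b^*,d_l^*\mid L)|\leq Cn^{-2}\rho_{bl}^2$. Every partial sum of
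the $d_b^*$ therefore has conditional variance $O(1/n)$.

{\em Step 4: conclusion.} Put $\theta_b=\tau_{bk}-\tau_0$ and
$W_b=\sum_{l\leq b}\hat d_l-\mu\theta_b$. By (\ref{e:mean}), (\ref{e:lin}) and
Step 3, $\EE[{\bf 1}_E|W_b|]=O(\ell^2n^{-\nu+2\zeta})$ uniformly in $b$.
Furthermore, $\mu|\hat\theta_b-\theta_b|\leq|W_b|+|W_B|$. Moving the jumps of
$\hat X$ from $\hat\theta_b$ to $\theta_b$ shows that
\[
\|\hat X-X(\cdot+\tau_0)\|_{L^1}\leq\frac Cn\,\|X'\|_\infty
\Big(1+\sum_b|\hat\theta_b-\theta_b|\Big).
\]
On $E$ the norms of $X$ are at most $\ell$, and the contribution of $E^c$ is
negligible by the Cauchy--Schwarz inequality. As $2\zeta<\epsilon$, the claim
follows.
\end{proof}

\begin{thm}
\label{t:discrete}
Assume (\ref{e:power}) and $\gamma_1>0$. Fix $J$, $0<\epsilon<\nu$ and
$k\geq k_0(p,\epsilon)$, and compute the spectral mean from the step functions
$\hat X_t$. Then (\ref{e:ise}) holds with a remainder
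\[
R_{J,n}=O_P\big(T^{-1}+n^{-2(\nu-\epsilon)}\big)\qquad\mbox{as }\min\{n,T\}\to\infty .
\]
If $T=o(n^{2(\nu-\epsilon)})$, then $TR_{J,n}$ has the limit law of
Theorem~\ref{t:main}(ii).
\end{thm}

For $p\geq2$ we have $\nu=1/2$. Hence $n\geq T^a$ points per curve suffice for
any $a>1$, provided that $k$ is large enough.

\begin{proof}
The estimators (\ref{e:est}) are functions of sample means of shift invariant
polynomials in the Fourier coefficients and their conjugates. The coefficients
of $\hat X_t$ and $X_t$ are bounded by $\|X_t\|_\infty$. By Lemma~\ref{l:clock}
and Markov's inequality, passing from $X_t$ to $\hat X_t$ changes each sample
mean by $O_P(n^{-\nu+\epsilon})$. By the smoothness noted in the proof of
Theorem~\ref{t:main}, the same holds for the $\hat\gamma_j$. Both claims now
follow from that theorem.
\end{proof}

\section{Alignment}
\label{S:align}

We construct $\mathcal A$ as the union of three sets of proper loops, one for
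each type of noise. Throughout, $X=\Gamma+N$ for an admissible pair. Each
$X_1'(\theta)$ has a density, so $X$ is almost surely proper by Fubini's
theorem. In case (b) we distinguish according to the value of
\[
a=\liminf_{j\to\infty}j^{-1}\log(1/\sigma_j)\in[0,\infty].
\]

\subsection{Noise of finite smoothness}

To first order, the roughness of a warp affects only the tangential component
of a loop. We therefore look at the normal component. Write $\Delta_r^k$ for
the $k$-th forward difference with step $r$.

Let $\mathcal A_1$ consist of the proper loops $x$ for which there are an index
$H\in(1,\infty)$, a number $\delta\in(0,1]$ and a function $S=S_x\geq0$ such
that, with $k=\lceil H\rceil+1$,
\begin{itemize}
\item[(R1)] $x\in C^h$ for all $h<H$;
\item[(R2)] $\limsup_{r\downarrow0}r^{-2h}S(r)=\infty$ for all $h>H$;
\item[(R3)] $\int_I(e\cdot\Delta_r^kx(\theta))^2d\theta=|I|S(r)+O(r^{2H+\delta})$
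as $r\downarrow0$, uniformly over arcs $I$ and unit vectors $e$.
\end{itemize}

\begin{res}
\label{l:rough}
(i) In case (a), $X\in\mathcal A_1$ almost surely.
(ii) Let $x\in\mathcal A_1$ have index $H$, and let $y=x\circ\varphi$ be proper
and belong to $C^h$ for all $h<H$. Then $y\notin C^h$ for $h>H$. If
$y\in\mathcal A_1$ with index $H$, then $\varphi$ is a shift.
\end{res}

\begin{proof}
(i) Take $S(r)=\sum_j\sigma_j^2(2\sin(jr/2))^{2k}$, and suppose without loss of
generality that $\delta\leq1$ in (a). Clearly $S(r)=O(r^{2h})$ for $h<H$. For
$H<h<k$,
\[
\int_0^1S(r)r^{-2h-1}dr\geq c\sum_jj^{2h}\sigma_j^2=\infty,
\]
which implies (R2). The Gaussian quadratic form $\int_I(e\cdot\Delta_r^kN)^2$
has mean $|I|S(r)$ and variance at most
\[
C\sum_j\sigma_j^4(2\sin(jr/2))^{4k}
\leq CS(r)\max_j\sigma_j^2\min\{1,jr\}^{2k}\leq CS(r)\,r^{2H+\delta}.
\]
Its standard deviation is thus $O(r^{2H+\delta/3})$. All $L^s$ norms are
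equivalent on the second Wiener chaos, so the probability of a deviation
exceeding $r^{2H+\delta/4}$ decays faster than any power of $r$. The form and
its mean are Lipschitz in $r$, $e$ and the end points of $I$, the former with
an almost surely finite constant. In the range $2^{-l-1}\leq r\leq2^{-l}$ it
therefore suffices to consider a grid of $2^{Cl}$ values of $(r,e,I)$. The
Borel--Cantelli lemma gives (R3) for $N$, with $\delta/4$ in place of $\delta$.
Since $\Delta_r^k\Gamma=O(r^{H+\delta})$ and $\Delta^k_rN=O(r^h)$ for all
$h<H$, it holds for $X$ as well.

(ii) Let $h\in(1,H)$ be a non-integer and put $\eta=\min\{1,h-1\}$. Let
$e(\theta)$ be the unit normal to $y'(\theta)$. We claim that, locally
uniformly on the set $O$ of Lemma~\ref{l:local},
\begin{equation}
\label{e:transfer}
e(\theta)\cdot\Delta_r^ky(\theta)
=e(\theta)\cdot(\Delta^k_{\varphi'(\theta)r}x)(\varphi(\theta))+O(r^{h+\eta}).
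\end{equation}
This is a pointwise version of Alinhac's paracomposition formula
\cite{Alin86}. To prove it, put $\phi(t)=\varphi(\theta+t)-\varphi(\theta)$ and
$g(t)=e(\theta)\cdot x(\varphi(\theta)+t)$. Let $Q$ and $P$ be their respective
Taylor polynomials of degree $\lfloor h\rfloor$ at zero, and put $R=g-P$.
Because $P'(0)=0$, we have $P(\phi(t))-P(Q(t))=O(|t|^{h+1})$. Also
$R'(t)=O(|t|^{h-1})$ and $\phi(t)-\phi'(0)t=O(|t|^{1+\eta})$. Hence
\[
g(\phi(t))=P(Q(t))+R(\phi'(0)t)+O(|t|^{h+\eta}).
\]
Take $k$-th differences at $t=0$. That of $P\circ Q$ is $O(r^k)$ and that of
$P$ vanishes, so (\ref{e:transfer}) follows.

Fix $\theta_0\in O$ and put $c=\varphi'(\theta_0)$, $e=e(\theta_0)$ and
$I=[\theta_0,\theta_0+r^{\delta/2}]$. On $I$, both $e(\theta)$ and
$\varphi'(\theta)$ vary by $O(r^{\eta\delta/2})$. By Taylor's theorem,
$\Delta_r^kx$ and $\Delta_r^ky$ are $O(r^h)$, and
$\partial_r\Delta_r^kx=O(r^{h-1})$. Square (\ref{e:transfer}), average over $I$
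and change variables to find
\[
\frac1{|I|}\int_I(e\cdot\Delta_r^ky)^2
=\frac1{|\varphi(I)|}\int_{\varphi(I)}(e\cdot\Delta_{cr}^kx)^2+O(r^{2h+\eta\delta/2}).
\]
Choose $h$ close to $H$ and apply (R3). For some $\delta'>0$,
\begin{equation}
\label{e:scale}
\frac1{|I|}\int_I(e\cdot\Delta_r^ky)^2=S_x(cr)+O(r^{2H+\delta'}).
\end{equation}
If $y$ were H\"older of an order above $H$, this would contradict (R2).

If $y\in\mathcal A_1$ has index $H$, we may use the same $\delta$ for $x$ and
$y$. Then (\ref{e:scale}) gives $S_y(r)=S_x(cr)+O(r^{2H+\delta'})$, possibly
with a smaller $\delta'$. Suppose that $\varphi'$ takes two values $c<\tilde c$
on $O$. Then $S_x(r)-S_x(cr/\tilde c)=O(r^{2H+\delta'})$. By (R1) and (R3),
$S_x(r)\to0$ as $r\downarrow0$, so summing a geometric series yields
$S_x(r)=O(r^{2H+\delta'})$. This again contradicts (R2). Hence $\varphi'$ is
constant on $O$, and Lemma~\ref{l:local} applies.
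\end{proof}

\subsection{Smooth noise that is not analytic}

Here the speed is encoded in the rate at which Taylor series diverge. Call a
positive sequence $(b_k)_{k\geq1}$ a {\em gauge\/} if $b_kb_l\leq b_{k+l}$ and
$b_k^{1/k}\to\infty$. For a formal series $g=\sum_{k\geq1}g_kt^k$ write
$[t^k]g=g_k$, and define its type by
\[
\ty(g)=\limsup_{k\to\infty}\,(|g_{k+1}|/b_k)^{1/k}\in[0,\infty].
\]
Convergent series have type zero. The next lemma is a form of the familiar
stability of Denjoy--Carleman classes under composition (cf.\
\cite{RainSchi14}) that keeps track of the exact exponential constant.

\begin{res}
\label{l:type}
If $h_1\neq0$, then $\ty(g\circ h)\leq\max\{|h_1|\ty(g),\ty(h)\}$, and the
compositional inverse satisfies $\ty(h^{-1})=\ty(h)/|h_1|$.
\end{res}

\begin{proof}
For $c\neq0$ we have $\ty(cg)=\ty(g)$ and $\ty(g(c\,\cdot))=|c|\ty(g)$, so we
may assume that $h=t(1+w)$ with $w(0)=0$. For the inverse, an inequality
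suffices by symmetry, and we take $g=h$. Let $\lambda$ exceed the types of $g$
and $h$. Expansion and Lagrange's inversion formula give
\[
[t^{k+1}]\,g\circ h=\sum_{l=0}^kg_{l+1}[t^{k-l}](1+w)^{l+1},\qquad
[t^{k+1}]\,h^{-1}=\frac{[t^k](1+w)^{-k-1}}{k+1}.
\]
Both are bounded in modulus by $\lambda^k\sum_{q=1}^kC^q\binom{2k}q^2b_{k,q}$,
where $b_{k,q}$ is the maximum of $b_{k_1}\cdots b_{k_q}$ over positive
integers with $k_1+\dots+k_q=k$. Indeed, one factor $\binom{2k}q$ bounds the
number of such tuples, and the other bounds the binomial coefficient from the
power of $1+w$.

Fix $\epsilon>0$. As $b_{k,q}\leq b_k$, the terms with $q\leq\epsilon k$ sum to
at most $kb_ke^{c(\epsilon)k}$, where $c(\epsilon)\to0$ as $\epsilon\to0$. If
$q>\epsilon k$, at least $q/2$ of the $k_i$ are at most $2/\epsilon$. Let
$k'\geq\epsilon k/2$ be the sum of these small $k_i$. With $b_0=1$,
\[
b_{k_1}\cdots b_{k_q}\leq C_\epsilon^{k'}b_{k-k'}\leq b_k\,C_\epsilon^{k'}/b_{k'} .
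\]
The last ratio decays faster than any exponential in $k$, so these terms sum to
$o(b_k)$. Both types are therefore at most $\lambda e^{c(\epsilon)}$, and we
let $\epsilon\to0$.
\end{proof}

For a $C^\infty$ loop $x$ and a point $\theta$ with $x_1'(\theta)\neq0$, put
$P_i(t)=\sum_{k\geq1}x_i^{(k)}(\theta)t^k/k!$ and $f=P_2\circ P_1^{-1}$. The
series $f$ expresses the second coordinate in terms of the first and does not
depend on the parametrisation. Let $\mathcal A_2$ consist of the proper
$C^\infty$ loops for which there are an integer $j_0\geq1$ and positive numbers
$a_k$ with $\limsup a_k^{1/k}=\infty$ such that, for almost all $\theta$,
\begin{itemize}
\item[(S1)] $(|[t^k]P_i|/a_k)^{1/k}\to1$ for $i=1,2$;
\item[(S2)] $|[t^k]\sin(j_0P_1^{-1})|\leq k^2\,|[t^k]f|$ for all large $k$.
\end{itemize}

\begin{res}
\label{l:smooth}
(i) In case (b) with $a=0$, $X\in\mathcal A_2$ almost surely.
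(ii) Let $x\in\mathcal A_2$, and let $y=x\circ\varphi$ be proper and
$C^\infty$. Then $y$ is not real analytic. If $y\in\mathcal A_2$, then
$\varphi$ is a shift.
\end{res}

\begin{proof}
(i) Put $M_k^2=\sum_jj^{2k}\sigma_j^2$ and $a_k=M_k/k!$. If $a_k\leq C^k$ for
all $k\geq1$, summing $\sigma_j(j/2C)^k/k!\leq2^{-k}$ over $k$ would give
$a>0$. So $\limsup a_k^{1/k}=\infty$. The variable $X_i^{(k)}(\theta)$ is
normal with variance $M_k^2$. Moreover, $\|\Gamma^{(k)}\|_{L^2}\leq CM_k$, by
(b) and because infinitely many $\sigma_j$ are positive. Under the product of
$\PP$ and Lebesgue measure, the set where
$|X_i^{(k)}(\theta)|\notin[k^{-2}M_k,kM_k]$ thus has measure $O(k^{-2})$. This
proves (S1).

Next, fix $\theta$ and condition on $X_1$. The term of order $j_0$ in
$N_2(\theta+t)$ equals $A\cos(j_0t)+B\sin(j_0t)$, where $B$ is normal with
variance $\sigma_{j_0}^2$ and independent of $A$ and of the other terms. Hence
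$[t^k]f$ is the sum of $B\,[t^k]\sin(j_0P_1^{-1})$ and a variable independent
of $B$. The inequality in (S2) therefore fails with probability $O(k^{-2})$.
Apply the Borel--Cantelli lemma and Fubini's theorem.

(ii) For any gauge, (S1) gives $\ty(P_1)=\ty(P_2)=c_x$, where
$c_x=\limsup(a_{k+1}/b_k)^{1/k}$ does not depend on $\theta$. By
Lemma~\ref{l:type},
\[
\ty(f)\leq c_x/|x_1'(\theta)|=\ty(P_1^{-1}).
\]
Conversely, $P_1^{-1}$ arises from $\sin(j_0P_1^{-1})$ by composition with the
convergent series $j_0^{-1}\arcsin$. So Lemma~\ref{l:type} and (S2) give
$\ty(P_1^{-1})\leq\ty(f)$. Thus, for every gauge and almost all $\theta$,
\begin{equation}
\label{e:type}
\ty(f)=c_x/|x_1'(\theta)| .
\end{equation}
Now let $b_k$ be the maximum of $a_{k_1+1}\cdots a_{k_q+1}$ over all $q$ and
all positive integers $k_i$ with sum $k$. This sequence is supermultiplicative
and $b_k\geq a_{k+1}$, so it is a gauge by Fekete's lemma. Whenever
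$a_{k+1}^{1/k}$ attains a record value, $b_k=a_{k+1}$. Hence $c_x=1$, and $f$
diverges at almost every point.

On $O$, $\varphi$ is a smooth local diffeomorphism and so preserves null sets.
The series $f$ of $y$ at $\theta\in O$ is that of $x$ at $\varphi(\theta)$.
Therefore $y$ is not analytic. If $y\in\mathcal A_2$, apply (\ref{e:type}) to
both loops with the gauge just constructed. This gives
$c_y/|y_1'(\theta)|=1/|x_1'(\varphi(\theta))|$, that is, $\varphi'=c_y$ almost
everywhere on $O$. By continuity $\varphi'$ is constant on $O$, and
Lemma~\ref{l:local} applies.
\end{proof}

\subsection{Analytic noise}

For analytic noise we use a global argument, modelled on the fact that random
Taylor series cannot be continued beyond their circle of convergence
\cite[Chapter~4]{Kaha85}. Let $\mathcal A_3$ consist of the proper loops whose
components extend holomorphically to a strip
$\Sigma_x=\{|\operatorname{Im}\theta|<a_x\}$, $0<a_x\leq\infty$, such that
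\begin{itemize}
\item[(A1)] $x_1'$ and $x_2'$ have no common zero in $\Sigma_x$;
\item[(A2)] for $\{i,l\}=\{1,2\}$ the following holds. Let $\vartheta$ be a
holomorphic germ at $u_0\in\oC$ with values in $\Sigma_x$ and
$x_i(\vartheta(u))=u$. If $x_l\circ\vartheta$ extends holomorphically to an
open disc $D$ centred at $u_0$, then $\vartheta$ extends to a holomorphic map
$D\to\Sigma_x$.
\end{itemize}

\begin{res}
\label{l:analytic}
(i) In case (b) with $a>0$, $X\in\mathcal A_3$ almost surely.
(ii) If $x$ and $y=x\circ\varphi$ lie in $\mathcal A_3$, then $\varphi$ is a
shift.
\end{res}

\begin{proof}
(i) Almost surely, the Fourier series of $X$ converges locally uniformly on
$\Sigma=\{|\operatorname{Im}\theta|<a\}$. Condition on $X_i$, which is almost
surely non-constant and so has countably many critical points. At each of them
$X_l'\neq0$ almost surely, because $\sin(j_0\theta)$ and $\cos(j_0\theta)$ have
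no common zero. This is (A1).

For (A2) it suffices to treat centres with rational coordinates, since discs
with nearby rational centres exhaust $D$. Given $X_i$, this leaves countably
many germs $\vartheta$. Fix one. Let $f_k$, $c_{jk}$ and $s_{jk}$ be the $k$-th
Taylor coefficients of $X_l\circ\vartheta$, $\cos(j\vartheta)$ and
$\sin(j\vartheta)$. The real and imaginary parts of $f_k$ are normal, with
variances adding up to
\[
v_k^2=\sum_j\sigma_j^2\left(|c_{jk}|^2+|s_{jk}|^2\right)<\infty .
\]
Hence $\PP(|f_k|<k^{-2}v_k)=O(k^{-2})$, and almost surely $v_k\leq k^2|f_k|$
for all large $k$. On this event, if $X_l\circ\vartheta$ extends to $D$, then
so do all $\sigma_j\cos(j\vartheta)$ and $\sigma_j\sin(j\vartheta)$, and on
compact subsets of $D$ they are bounded uniformly in $j$. In particular, the
functions $e^{\pm\ii j_0\vartheta}$ extend. Their product is one, so they have
no zeros, and taking a logarithm extends $\vartheta$. At each point of $D$ the
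sequence $\sigma_je^{j|\operatorname{Im}\vartheta|}$ is bounded, whence
$|\operatorname{Im}\vartheta|\leq a$. By the open mapping theorem, $\vartheta$
maps $D$ into $\Sigma$.

(ii) Lift $\varphi$ to an increasing map of $\oR$ with
$\varphi(\theta+2\pi)=\varphi(\theta)+2\pi$. It is real analytic by (A1). We
show that it can be continued along every path $w:[0,1]\to\Sigma_y$ that starts
on $\oR$, with values in $\Sigma_x$. Any such continuation satisfies
$x\circ\varphi=y$.

Suppose that $\varphi$ has been continued over $[0,t)$. By (A1), some $y_i$
maps a neighbourhood of $w(t)$ biholomorphically onto a disc with centre
$u_*=y_i(w(t))$ and radius $3r$, say. Take $t'<t$ so close to $t$ that $w$
stays in this neighbourhood on $[t',t]$ and $y_i\circ w$ stays within distance
$r$ of $u_*$. The germ $\vartheta=\varphi\circ y_i^{-1}$ at $u_0=y_i(w(t'))$
inverts $x_i$. Also, $x_l\circ\vartheta=y_l\circ y_i^{-1}$ is holomorphic on
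the disc of radius $2r$ about $u_0$. By (A2), $\vartheta$ extends to that disc,
and $\vartheta\circ y_i$ continues $\varphi$ beyond $t$.

By the monodromy theorem, $\varphi$ extends to a holomorphic map
$\Sigma_y\to\Sigma_x$. The same argument applies to $\varphi^{-1}$, and the two
extensions are mutually inverse by the identity theorem. If one of the strips
is $\oC$, so is the other, and $\varphi$ is affine. Otherwise, $\varphi$ is a
conformal bijection between symmetric strips that preserves the real axis and
its direction. It is then a dilation followed by a real translation. In both
cases periodicity forces the slope to be one.
\end{proof}

\subsection{Proof and sharpness of the alignment theorem}

\begin{proof}[Proof of Theorem~\ref{t:rigid}]
Put $\mathcal A=\mathcal A_1\cup\mathcal A_2\cup\mathcal A_3$. Part (i) follows
from Lemmas~\ref{l:rough}, \ref{l:smooth} and \ref{l:analytic}. In (ii), the
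roles of $x$ and $y=x\circ\varphi$ may be interchanged. If one of the loops
lies in $\mathcal A_1$, call it $x$, choosing the smaller index if both do. By
Lemma~\ref{l:rough}, $y$ is neither $C^\infty$ nor of larger index. So it lies
in $\mathcal A_1$ with the same index, and $\varphi$ is a shift. If neither
loop lies in $\mathcal A_1$ and one lies in $\mathcal A_2$, then by
Lemma~\ref{l:smooth} both do, and $\varphi$ is a shift. The remaining case is
Lemma~\ref{l:analytic}.
\end{proof}

\begin{prop}
\label{p:sharp}
Let $\sigma_j^2\asymp(1+j)^{-2p}$, $p>3/2$, be known. No measurable rule
recovers $\Gamma+N$ up to a shift from $(\Gamma+N)\circ\varphi$ almost surely,
simultaneously for all $\Gamma\in\bigcap_{h<H}C^h$ and all orientation
preserving $C^\infty$ diffeomorphisms $\varphi$.
\end{prop}

\begin{proof}
Let $\varphi$ be such a diffeomorphism that is not a shift, and let $\mathcal K$
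and $\mathcal K_\varphi$ be the covariance kernels of $N$ and $N\circ\varphi$.
Both have the Sobolev space of order $p$ as reproducing kernel Hilbert space,
with equivalent norms. Hence $c^2\mathcal K_\varphi-\mathcal K$ is a covariance
kernel for some $c\geq1$. Put $X=cN$. Then each of $X$ and $X\circ\varphi$ is
distributed as the sum of a copy of $N$ and an independent Gaussian template.
The covariances of these templates are dominated by a multiple of $\mathcal K$,
so their paths lie in $C^h$ for all $h<H$. By Fubini's theorem, a rule as
described, applied to $X\circ\varphi$, would almost surely return both a shift
of $X$ and a shift of $X\circ\varphi$. Since $X\in\mathcal A_1$ and
$\mathcal A_1$ is shift invariant, $X\circ\varphi$ would lie in $\mathcal A_1$.
This contradicts Theorem~\ref{t:rigid}(ii).
\end{proof}

\section{Discussion}
\label{S:disc}

We have shown that stationary Gaussian noise on a planar closed curve
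determines the parametrisation up to its root. Arbitrary warps are then no more
harmful than unknown shifts, and the spectral mean retains the truncation error
and the rate $1/T$ of aligned data.

Several questions remain. The moment estimator (\ref{e:est}) was chosen for its
closed form, and we do not claim that it is efficient when $\sigma_1>0$. By
Theorem~\ref{t:rigid}, any shift invariant procedure may take its place.
Theorem~\ref{t:discrete} requires a power law of known order and sampling times
that do not depend on the noise. Its proof uses long blocks, and we have no
corresponding rate for smoother noise. Finally, Proposition~\ref{p:sharp}
concerns one curve at a time. A template that is rougher than the noise leaves
the same fine structure on every curve, so joint alignment of several curves
might extend Theorem~\ref{t:main} to all $C^1$ templates.

\begin{thebibliography}{99}

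\bibitem{AlGh25}
Al-Ghattas, O., Little, A., Sanz-Alonso, D. and Sweeney, M. (2025).
Functional multi-reference alignment via deconvolution. ArXiv 2506.12201.

\bibitem{Alin86}
Alinhac, S. (1986).
Paracomposition et op\'erateurs paradiff\'erentiels.
{\em Communications in Partial Differential Equations\/}, 11:87--121.

\bibitem{AndeChat09}
Anderes, E. and Chatterjee, S. (2009).
Consistent estimates of deformed isotropic Gaussian random fields on the plane.
{\em Annals of Statistics\/}, 37:2324--2350.

\bibitem{Band20}
Bandeira, A.S., Rigollet, P. and Weed, J. (2017).
Optimal rates of estimation for multi-reference alignment. ArXiv 1702.08546.

\bibitem{BigoChar11}
Bigot, J. and Charlier, B. (2011).
On the consistency of Fr\'echet means in deformable models for curve and image
analysis. {\em Electronic Journal of Statistics\/}, 5:1054--1089.

\bibitem{BigoGend13}
Bigot, J. and Gendre, X. (2013).
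Minimax properties of Fr\'echet means of discretely sampled curves.
{\em Annals of Statistics\/}, 41:923--956.

\bibitem{Chab26}
Chabassier, A., Olivier, J., Josse, J. and Scornet, E. (2026).
Shape-preserving treatment effects for functional outcomes. ArXiv 2610.35180.

\bibitem{ChakPana21}
Chakraborty, A. and Panaretos, V.M. (2021).
Functional registration and local variations: identifiability, rank, and
tuning. {\em Bernoulli\/}, 27:1103--1130.

\bibitem{ClerMall03}
Clerc, M. and Mallat, S. (2003).
Estimating deformations of stationary processes.
{\em Annals of Statistics\/}, 31:1772--1821.

\bibitem{Devi17}
Devilliers, L., Allassonni\`ere, S., Trouv\'e, A. and Pennec, X. (2017).
Template estimation in computational anatomy: Fr\'echet means in top and
quotient spaces are not consistent.
{\em SIAM Journal on Imaging Sciences\/}, 10:1139--1169.

\bibitem{Dou22}
Dou, Z., Fan, Z. and Zhou, H. (2022).
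Rates of estimation for high-dimensional multi-reference alignment.
ArXiv 2205.01847.

\bibitem{Hobo03}
Hobolth, A., Pedersen, J. and Jensen, E.B.V. (2003).
A continuous parametric shape model.
{\em Annals of the Institute of Statistical Mathematics\/}, 55:227--242.

\bibitem{HongSchi98}
Hong, H. and Schicho, J. (1998).
Algorithms for trigonometric curves (simplification, implicitization,
parameterization). {\em Journal of Symbolic Computation\/}, 26:279--300.

\bibitem{IstaLang97}
Istas, J. and Lang, G. (1997).
Quadratic variations and estimation of the local H\"older index of a Gaussian
process. {\em Annales de l'Institut Henri Poincar\'e B\/}, 33:407--436.

\bibitem{Kaha85}
Kahane, J.-P. (1985).
{\em Some random series of functions\/}. (Second edition).
Cambridge: Cambridge University Press.

\bibitem{Lies13}
Lieshout, M.N.M. van (2013).
A spectral mean for point sampled closed curves. ArXiv 1310.7838.

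\bibitem{Lies16}
Lieshout, M.N.M. van (2016).
A spectral mean for random closed curves.
{\em Spatial Statistics\/}, 18:72--85.

\bibitem{Loh15}
Loh, W.-L. (2015).
Estimating the smoothness of a Gaussian random field from irregularly spaced
data via higher-order quadratic variations.
{\em Annals of Statistics\/}, 43:2766--2794.

\bibitem{Perr99}
Perrin, O. (1999).
Quadratic variation for Gaussian processes and application to time deformation.
{\em Stochastic Processes and their Applications\/}, 82:293--305.

\bibitem{RainSchi14}
Rainer, A. and Schindl, G. (2014).
Composition in ultradifferentiable classes.
{\em Studia Mathematica\/}, 224:97--131.

\end{thebibliography}
\end{document}
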